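Claude

*Autonomous unpublished manuscript*

Statistics/Probability Theory

# The exact mixing condition for the superoptimal rate of the $k_T$-occupation time density estimator

**Abstract**

Labrador obtained the almost sure rate $\ln T/\sqrt T$ for the $k_T$-occupation time density estimator under the Castellana–Leadbetter condition and geometric strong mixing. We determine how much mixing this result needs. If his other assumptions are kept and the mixing coefficients are bounded by a nonincreasing function $a$, his conclusion is guaranteed if and only if
$$\int^\infty\Big(\frac{\ln^+(u\,a(u))}{\ln u}\Big)^2\,\frac{du}{u}<\infty .$$
Thus $a(u)=1/u$ suffices, and $a(u)=u^{-b}$ with $b<1$ does not. We give the corresponding criterion for every rate $(\ln T)^\gamma/\sqrt T$ with $\gamma>1/2$. For strictly stationary processes, and under regularity and growth assumptions on $a$, a second and weaker condition characterizes the same rates at almost every point.

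**Résumé**

**La condition de mélange exacte pour la vitesse suroptimale de l'estimateur du $k_T$-temps d'occupation.** Nous caractérisons les majorations décroissantes des coefficients de mélange fort qui peuvent remplacer le mélange géométrique dans le théorème suroptimal de Labrador.

## Version française abrégée

Supposons la condition de Castellana–Leadbetter satisfaite, la densité strictement positive et dérivable au point considéré, et $\alpha\le a$ avec $a$ décroissante. Posons $m(u)=\ln^+(ua(u))$. Pour $\gamma>1/2$ et $k_T=\sqrt T(\ln T)^\gamma$, la vitesse presque sûre $(\ln T)^\gamma/\sqrt T$ est garantie si et seulement si $m(u)^2/(u(\ln u)^{2\gamma})$ est intégrable à l'infini. Lorsque le processus est strictement stationnaire, que $m$ est croissante et que $m(u)/\ln\ln u\to\infty$, le critère pour presque tout point s'obtient en remplaçant $m^2$ par $m$.

## 1. Introduction

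The nearest neighbor density estimator goes back to Loftsgaarden and Quesenberry [12]. Labrador [9] carried it over to a path observed on $[0,T]$, replacing the number of neighbors by a time $k_T$ spent near the point (see also [10,11]). In continuous time, the condition of Castellana and Leadbetter [3] gives kernel estimators a variance of order $1/T$ whatever the bandwidth. Almost sure versions of this superoptimal rate are due to Bosq [1] for kernel estimators and to Bosq and Davydov [2] for the local time estimator. For the occupation time estimator, Theorem 2.1 of [9] gives the rate $\ln T/\sqrt T$ when $k_T=\sqrt T\ln T$, the density is positive and $C^1$, and the process is bounded and geometrically strongly mixing.

The variance bound uses no mixing, so one may ask how much the almost sure rate requires. To our knowledge, only sufficient conditions have been given. Without mixing, the classical tool is the Rademacher–Menshov inequality, which leads to a factor $(\ln T)^{3/2+\epsilon}$ (see [8], and Wu [14] for stationary sequences). In this Note we give necessary and sufficient conditions, first at a prescribed point and then at almost every point.

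The form of the answer has a simple explanation. Let $\lambda$ be of order $\sqrt T$, up to logarithms. On time scales below $\lambda$, occupation times cannot oscillate much, because they are increasing. On scales above $\lambda^2a(\lambda)$, mixing provides a maximal inequality. About $\ln^+(\lambda a(\lambda))$ dyadic scales remain in between, and our examples place a divergent system of Menshov's type on them.

Several ingredients are borrowed. The upper bounds use Ottaviani's stopping argument, interpolation by monotonicity as in Etemadi [4], and a scale-by-scale truncation in the spirit of Rio [13]. The use of a Hilbert matrix comes from Menshov's example [8]. Superposing rare long patterns is a standard way to build mixing counterexamples; see Herrndorf [7] and Giraudo and Volný [6], whose examples concern weak limit theorems.

### 1.1. Notations and assumptions

Let $(X_t)_{t\in\mathbb R}$ be a real process with continuous paths. We work in the setting of [9]. The $X_t$ share a law $\mu$ with density $f$. For $s\ne t$, the function $f_{(X_s,X_t)}-f\otimes f$ exists and depends only on $|t-s|$; it is written $g_{|t-s|}$. The occupation measure $\nu_T(\Gamma)=\int_0^T\mathbf 1_\Gamma(X_t)\,dt$ almost surely has a density, the local time.

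We write $I_{x,r}=[x-r,x+r]$, and $|\Gamma|$ for Lebesgue measure. The coefficients of strong mixing and absolute regularity are $\alpha(u)\le\beta(u)$. The positive constants $c,C$ may change from line to line.

Fix $\gamma>1/2$ and a nonincreasing function $a:[1,\infty)\to(0,1]$. Set
$$\varepsilon_T=\frac{(\ln T)^\gamma}{\sqrt T},\qquad m(u)=\ln^+(ua(u)),\qquad \mathcal I_p=\int_e^\infty\frac{m(u)^p}{u(\ln u)^{2\gamma}}\,du\quad(p=1,2).$$
The assumptions on $a$ give
$$0\le m(u)\le\ln u,\qquad m(v)\le m(u)+\ln(v/u)\quad(v\ge u).\tag{1}$$
We use the following hypotheses.

- $\mathrm H_1$: (i) $k_T$ is regularly varying, $k_T\to\infty$ and $k_T=O(T\varepsilon_T)$; (ii) $f(x)>0$ and $f$ is differentiable at $x$.
- $\mathrm H_2$: $G:=2\int_0^\infty\|g_u\|_\infty\,du<\infty$ (the Castellana–Leadbetter condition).
- $\mathrm H_3$: $\alpha(u)\le a(u)$ for all $u\ge1$.

The case of [9] is $\gamma=1$, $k_T=T\varepsilon_T$. When $a\equiv1$, hypothesis $\mathrm H_3$ is empty.

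### 1.2. Definition of the estimator and of the class of examples

For $0<k<T$, let $\delta$ be the smallest solution of $\nu_T(I_{x,\delta})=k$. Put
$$f_{T,k}(x)=\frac{k}{2T\delta},\qquad f_T(x)=f_{T,k_T}(x).$$
By monotonicity,
$$\nu_T(I_{x,r})>k\ \Longrightarrow\ f_{T,k}(x)>\frac{k}{2Tr}.\tag{2}$$

Let $\mathcal R$ be the class of strictly stationary, time-reversible processes with continuous paths such that:

- $X_t$ is uniform on $J=[-\frac12,\frac12]$;
- $g_u$ is continuous on $J^2$, and $\|g_u\|_\infty\le Cu^{-1/2}$;
- $g_u=0$ for all large $u$.

Such a process satisfies $\mathrm H_2$. Hence the functions $y\mapsto\nu_T(I_{y,r})/2r$ stay bounded in $L^2(\mathbb P\otimes dy)$ as $r\to0$, so local time exists (cf. [5]). At every $|x|<1/2$, the process therefore meets all the assumptions of [9, Theorem 2.1], except possibly geometric mixing.

## 2. Results

**Theorem 2.1** (a prescribed point). *Let $k_T$ satisfy $\mathrm H_1$(i).*

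*(i) If $\mathcal I_2<\infty$, then under $\mathrm H_1$(ii), $\mathrm H_2$ and $\mathrm H_3$,*
$$f_T(x)-f(x)=o(\varepsilon_T)\quad\text{a.s. as }T\to\infty .$$

*(ii) If $\mathcal I_2=\infty$, there is a process in $\mathcal R$, with $\beta(u)\le a(u)$ for all $u\ge1$, such that along the integers*
$$\limsup_n\ \varepsilon_n^{-1}\big(f_n(0)-f(0)\big)=\infty\quad\text{a.s.}$$

**Remark 1.** With $\gamma=1$, this is the criterion in the abstract. Part (i) also turns the $O$ of [9] into $o$, and it needs neither boundedness nor a sequence of times $T_n$. In the example of part (ii), $X_s$ and $X_t$ are independent whenever $|t-s|\ge2$. So no assumption on the decay of $g_u$ at infinity can replace mixing.

**Theorem 2.2** (almost every point). *Suppose that $m$ is nondecreasing and that $m(u)/\ln\ln u\to\infty$.*

*(i) Let $\mathcal I_1<\infty$. Let $X$ be strictly stationary and satisfy $\mathrm H_2$ and $\mathrm H_3$, with $f$ positive and differentiable on an open interval $O$. Then for almost every $x\in O$ and every $C>0$,*
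$$\sup_{0<k\le CT\varepsilon_T}|f_{T,k}(x)-f(x)|=o(\varepsilon_T)\quad\text{a.s.}$$

*(ii) If $\mathcal I_1=\infty$, there is a process in $\mathcal R$, with $\beta(u)\le a(u)$ for all $u\ge1$, such that for every $x$ with $0<|x|<1/2$,*
$$\limsup_n\ \varepsilon_n^{-1}\inf_{1\le k\le(1-2|x|)n}\big(f_{n,k}(x)-f(x)\big)=\infty\quad\text{a.s.}$$

**Remark 2.** In part (ii), the rate fails even if $k$ is chosen in this range with knowledge of $f$ and of the whole path. Among exponents $\gamma>1/2$, the rate $\varepsilon_T$ is guaranteed exactly in the following cases.

| $a(u)$ for large $u$ | Prescribed point | Almost every point, $X$ strictly stationary |
|---|---|---|
| $u^{-b}$, $b\ge1$ | all $\gamma>1/2$ | all $\gamma>1/2$ |
| $u^{-1}\exp((\ln u)^\vartheta)$, $0<\vartheta<1$ | $\gamma>1/2+\vartheta$ | $\gamma>(1+\vartheta)/2$ |
| $u^{-b}$, $0\le b<1$ | $\gamma>3/2$ | $\gamma>1$ |

**Remark 3.** The lower bounds concern the occupation time estimator and are not minimax bounds. Along $T=2^j$, Lemma 1 and Chebyshev's inequality give the conclusion of Theorem 2.1(i) without mixing. Mixing is needed to cover denser sequences such as $T_n=n$, which [9] allows. The optimal case of [9] is not considered here.

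### 2.1. Proof of the upper bounds

**Lemma 1.** *Let $U$ be a random finite signed measure with $\mathbb E\,U(\Gamma)^2\le V|\Gamma|^2$ for all Borel sets $\Gamma$. Then $\mathbb E\sup_{r\le h}U(I_{x,r})^2\le49Vh^2$.*

*Proof.* For $l\ge0$, cut $I_{x,h}\setminus\{x\}$ into the $2^l$ shells $\{y:ih2^{-l}<|y-x|\le(i+1)h2^{-l}\}$. The largest absolute value of $U$ on these shells has $L^2$ norm at most $2h\sqrt V\,2^{-l/2}$. If $r/h$ is dyadic, then $I_{x,r}\setminus\{x\}$ is a disjoint union of shells, at most one for each $l$. Sum over $l$, and use $U(\{x\})=0$ a.s. and right continuity in $r$. □

Put $S_t=\nu_t-t\mu$. By $\mathrm H_2$,
$$\mathbb E\,(S_t-S_s)(\Gamma)^2\le G(t-s)|\Gamma|^2\qquad(s\le t).\tag{3}$$
In the next lemma, $\|\cdot\|$ is either of the seminorms
$$\|U\|_{(h)}=\sup_{0<r\le h}\frac{|U(I_{x,r})|}{h},\qquad \|U\|_x=\sup_{0<r\le h}\frac{|U(I_{x,r})|}{r}.$$

**Lemma 2.** *Assume $\mathrm H_3$. Let $0\le b\le j$ be integers, $\lambda=2^b$ and $q=\min(j-b,\lceil m(\lambda)/\ln2\rceil)$. Set*
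$$\Delta_{l,i}=\|S_{(i+1)2^l}-S_{i2^l}\|,\qquad D=\sum_{l=b}^{b+q}\ \max_{0\le i<2^{j-l}}\Delta_{l,i}.$$
*Let $\sigma^2$ be the maximum of $\mathbb E\|S_t-S_s\|^2$ over integers $0\le s\le t\le2^j$. Then*
$$\mathbb P\Big(\sup_{t\le2^j}\|S_t\|>(4+\|\mu\|)\lambda\Big)\le2\,\mathbb P(D>\lambda)+\frac{2(\sigma^2+2^j)}{\lambda^2}.\tag{4}$$

*Proof.* We may assume $\sigma^2\le\lambda^2/2$. Let $\tau=2^{b+q}$ and $n=2^j/\tau$. Either $n=1$ or $\tau\ge\lambda^2a(\lambda)$. In both cases $(n-1)\alpha(\tau)\le2^j/\lambda^2$.

Let $\Omega_i$ be the event that $i$ is the first index with $\|S_{i\tau}\|>3\lambda$. Put
$$\Omega^*=\{D>\lambda\}\cup\bigcup_{i\le n}\Omega_i,\qquad V_i=\{\|S_{n\tau}-S_{(i+1)\tau}\|>\lambda\}.$$
If $\Omega_i$ occurs while $D\le\lambda$ and $\|S_{n\tau}\|\le\lambda$, then $i<n$ and $V_i$ occurs. Moreover $\mathbb P(\Omega_i\cap V_i)\le\frac12\mathbb P(\Omega_i)+\alpha(\tau)$. Therefore
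$$\mathbb P(\Omega^*)\le\mathbb P(D>\lambda)+\frac{\sigma^2}{\lambda^2}+\frac12\mathbb P(\Omega^*)+\frac{2^j}{\lambda^2},$$
so $\mathbb P(\Omega^*)$ is at most the right side of (4).

Outside $\Omega^*$, binary expansion gives $\|S_s\|\le3\lambda+D\le4\lambda$ for every multiple $s\le2^j$ of $\lambda$. For $s\le t\le s+\lambda$, the measures satisfy $S_s-\lambda\mu\le S_t\le S_{s+\lambda}+\lambda\mu$. This proves (4). □

Fix $\eta>0$. For large $j$ we apply Lemma 2 with $b_j=\lfloor\log_2(\eta2^{j/2}j^\gamma)\rfloor$, and write $\lambda_j,q_j,D_j,\sigma_j$ for the resulting quantities. Note that $2^j/\lambda_j^2\le Cj^{-2\gamma}$. If the right side of (4) is summable for each $\eta$, and $\|\mu\|$ stays bounded, the Borel–Cantelli lemma yields
$$\sup_{t\le2^j}\|S_t\|=o(2^{j/2}j^\gamma)\quad\text{a.s.}\tag{5}$$

**Proof of Theorem 2.1(i).** Use the seminorm $\|\cdot\|_{(h_j)}$, where
$$h_j=\sup_{2^{j-1}\le T\le2^j}\frac{k_T}{Tf(x)}.$$
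Then $\|\mu\|_{(h_j)}\to2f(x)$. By (3) and Lemma 1, we have $\sigma_j^2\le49G2^j$ and $\mathbb E\max_i\Delta_{l,i}^2\le49G2^j$. Hence $\mathbb ED_j^2\le49G(q_j+1)^22^j$, and the right side of (4) is at most $C(1+m(\lambda_j))^2j^{-2\gamma}$.

By (1), $m(\lambda_j)\le m(u)+C\ln j$ for all $u\in[2^{(j-1)/2},2^{j/2}]$. So $\mathcal I_2<\infty$ implies summability, and (5) holds.

Let $2^{j-1}\le T\le2^j$. Regular variation gives $h_j\asymp k_T/T=O(\varepsilon_T)$, and differentiability gives $\mu(I_{x,r})=2rf(x)+o(r^2)$. Thus, almost surely and uniformly in $r\le h_j$,
$$\nu_T(I_{x,r})=2rTf(x)+o(k_T\varepsilon_T).$$
Taking $r=h_j$ shows that $\delta\le h_j$ eventually. Taking $r=\delta$ then gives $f_T(x)=f(x)+o(\varepsilon_T)$. □

**Proof of Theorem 2.2(i).** Let $O'\subset O$ be a compact interval. Choose $h$ with $O'+[-h,h]\subset O$, and use $\|\cdot\|_x$ for $x\in O'$. Write $\Delta_l=\Delta_{l,0}$.

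By (3), Lebesgue differentiation and Fatou's lemma, the density of $S_t$ has second moment at most $Gt$ at almost every point. The Hardy–Littlewood maximal inequality in $L^2$ gives
$$\int_{O'}\mathbb E\Delta_l^2\,dx\le C2^l.\tag{6}$$
By stationarity and binary expansion, $\sigma_j\le\sum_{l\le j}(\mathbb E\Delta_l^2)^{1/2}$, so $\int_{O'}\sigma_j^2\,dx\le C2^j$. The last term of (4) is therefore summable for almost every $x$.

The terms of $D_j$ not exceeding $\lambda_j/(2q_j+2)$ contribute at most $\lambda_j/2$. Markov's inequality for the others, with stationarity, gives
$$\mathbb P(D_j>\lambda_j)\le\frac2{\lambda_j}\sum_{l=b_j}^{j}2^{j-l}\,\mathbb E\big[\Delta_l\mathbf 1\{\lambda_j<(2q_j+2)\Delta_l\}\big].$$
For $b_j\le l\le j$, monotonicity of $m$ gives $2q_j+2\le Q_l:=4+3m(2^l)$. Also $2^j/\lambda_j\le Cl^{-2\gamma}\lambda_j$. Since $\lambda_{j+2}\ge2\lambda_j$, we have $\sum_j\lambda_j\mathbf 1\{\lambda_j<z\}\le4z$. Summing first over $j$, we obtain
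$$\sum_j\mathbb P(D_j>\lambda_j)\le C\sum_{l\ge1} l^{-2\gamma}Q_l\,2^{-l}\,\mathbb E\Delta_l^2 .$$
By (6) and $\mathcal I_1<\infty$, the right side is integrable over $O'$. So (5) holds for almost every $x$.

For such $x$, almost surely,
$$\frac{\nu_T(I_{x,r})}{2rT}=f(x)+o(\varepsilon_T)\quad\text{uniformly in }0<r\le C\varepsilon_T/f(x).$$
For large $T$, this range contains the radius $\delta$ of every $k\le CT\varepsilon_T$. □

### 2.2. Tools for the examples

**Pulse trains.** For $w\in\mathbb R^L$, let $\psi_w$ be the piecewise linear function equal to $w_n$ at $n=1,\dots,L$ and to $0$ at the other integers. It vanishes outside $[0,2L]$.

Let $\Lambda$ be a finitely supported measure on $\mathbb R^L$, invariant under reversal of the coordinates, with $\int w\,d\Lambda=0$ and total mass $\rho\le1/(12L)$. There is $c_0\in[1,e]$ with $c_0e^{-4c_0\rho L}=1$. Take a Poisson process of marked times $(t',w)$ with intensity $c_0\,dt'\,\Lambda(dw)$. Keep a point if no other point has its time within distance $2L$, and put
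$$W(t)=\sum_{(t',w)\text{ kept}}\psi_w(t-t').$$

The kept pulses do not overlap, and $W$ is bounded, continuous, stationary and reversible. The kept points have intensity $dt'\,\Lambda(dw)$. Given the times, the marks are independent and centered. Consequently $\mathbb EW(t)=0$ and
$$\mathbb E\,W(0)W(u)=\sum_{i\in\mathbb Z}\kappa(i)\,\zeta(u-i),\qquad\kappa(i)=\sum_n\int w_nw_{n+i}\,d\Lambda.\tag{7}$$
Here $\zeta$, the convolution square of $(1-|t|)^+$, is a probability density supported on $[-2,2]$.

**Lemma 3.** *Let $W_j$ be independent pulse trains with parameters $L_j,\rho_j$, and let $\mathcal W$ be the σ-field of their Poisson processes. Let $\varphi_j$ be continuous functions on $J$ with zero integral, and put*
$$p_t(y)=1+\sum_jW_j(t)\varphi_j(y).$$
*Assume that:*

*(a) $\sum_j\|W_j\|_\infty|\varphi_j|$ is finite everywhere and integrable on $J$, and $p_t\ge1/2$;*

*(b) $y\mapsto p_0(y)$ is continuous from $J$ to $L^2(\mathbb P)$;*

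*(c) for some $u_0\ge1$, $\operatorname{Cov}(p_0(y),p_u(z))=0$ for all $y,z\in J$ and $u\ge u_0$.*

*Then there is $X\in\mathcal R$, with $g_u=0$ for $u\ge u_0$, such that $X_t$ has density $p_t$ given $\mathcal W$, and*
$$\operatorname{Var}(\nu_T(\Gamma)\mid\mathcal W)\le C\int_0^T\Big(\int_{\Gamma\cap J} p_t\Big)^2dt,\tag{8}$$
$$\beta(u)\le40\sum_{j:\,8L_j\ge u}\rho_jL_j\qquad(u\ge1).\tag{9}$$

*Proof.* Let $Z_t$ be the increment over $[t-1,t]$ of a Brownian motion independent of $\mathcal W$. Obtain $Y_t$ by applying to $\operatorname{dist}(Z_t,2\mathbb Z)$ its own distribution function. Then $Y$ is continuous, stationary and reversible, with uniform marginals on $[0,1]$.

For $0<u<1$, the density of $(Z_0,Z_u)$ is at most $u^{-1/2}e^{-(y^2+z^2)/4}$. The density of $\operatorname{dist}(Z_0,2\mathbb Z)$ is continuous and positive on $[0,1]$. Hence $(Y_0,Y_u)$ has a continuous density $c_u\le Cu^{-1/2}$. For $u\ge1$, $c_u=1$.

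Let $F_t$ be the distribution function of $p_t$, and put $X_t=F_t^{-1}(Y_t)$. By (a), $t\mapsto p_t$ is continuous in $L^1$ and $F_t^{-1}$ is $2$-Lipschitz. So $X$ has continuous paths. It is stationary and reversible, with marginal density $\mathbb Ep_t=1$. The density of $(X_0,X_u)$ is
$$\mathbb E\big[p_0(y)\,p_u(z)\,c_u(F_0(y),F_u(z))\big].$$
By (b) and (c), $g_u$ has the required properties. Given $\mathcal W$, the covariance of $\mathbf 1_\Gamma(X_s)$ and $\mathbf 1_\Gamma(X_t)$ is at most $\|c_{|t-s|}-1\|_\infty\int_{\Gamma\cap J} p_s\int_{\Gamma\cap J} p_t$. This gives (8).

For (9), let $W_j^-$ and $W_j^+$ be the trains built from the Poisson points with negative and positive times, respectively. If $8L_j<u$, then $W_j=W_j^-$ on $(-\infty,-u/2]$ and $W_j=W_j^+$ on $[u/2,\infty)$. For the other $j$, the same holds unless a point falls in $[-2L_j,2L_j]$, which has probability at most $4e\rho_jL_j$.

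Thus the past and future of $(Y,(W_j)_j)$ coincide with an independent pair outside an event of probability at most $4e\sum_{8L_j\ge u}\rho_jL_j$. The total variation distance between their joint law and the product of their laws is at most three times this number. □

**A Hilbert matrix.** Let $N\ge6$ and $A\ge1$ be integers, and let $L=NA$. Put
$$M_{is}=\frac1{N\sin\big(\pi(i-s-\frac12)/N\big)},\qquad1\le i,s\le N.$$
Let $v_s\in\mathbb R^L$ be column $s$ of $M$ with each entry repeated $A$ times. Let $P_A$ be the orthogonal projection of $\mathbb R^L$ that averages over consecutive blocks of length $A$. In particular, $P_L$ averages over all coordinates. Call $s$ *central* if $N/4\le s\le3N/4$. At least $N/3$ indices are central.

**Lemma 4.** *We have $\|v_s\|_\infty\le1$ and $\sum_sv_sv_s^\top=AP_A$. The set $\{\pm v_s\}$ is invariant under reversal. For central $s$,*
$$\sum_{n\le sA}v_s(n)\le-\frac A\pi\ln\frac N2,\qquad\Big|\sum_{n\le L}v_s(n)\Big|\le A.\tag{10}$$

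*Proof.* The columns of $M$ have norm $1$, by the identity $\sum_{i=1}^N\sin^{-2}(\pi(i-\frac12)/N)=N^2$. They are orthogonal, by the formula
$$\frac1{\sin y\sin z}=\frac{\cot y-\cot z}{\sin(z-y)}$$
and periodicity of the cotangent. So $M$ is an orthogonal matrix, which gives the first two claims. Reversal sends $v_s$ to $-v_{N-s}$ for $s<N$, and fixes $v_N$.

Next, $-\sum_{i\le s}M_{is}\ge\pi^{-1}\sum_{i=1}^s(i-\frac12)^{-1}\ge\pi^{-1}\ln(2s+1)$. In the full column sum, the terms with indices $s+i$ and $s+1-i$ cancel. For central $s$, at most $N/2$ terms remain, each of modulus at most $\sqrt2/N$. □

We shall apply (10) to pulses through the bound
$$\Big|\int_0^t\psi_w-\sum_{i\le n}w_i\Big|\le2\|w\|_\infty\qquad(n\le t\le n+1).$$

**Lemma 5.** *Let $E_j$ be independent events with $\sum\mathbb P(E_j)=\infty$. If $E_j'\subset E_j$ and $\mathbb P(E_j'\mid E_j)\to1$, then almost surely infinitely many $E_j'$ occur.*

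*Proof.* Let $\Sigma_n=\sum_{j\le n}\mathbb P(E_j)$. Then $\Sigma_n^{-1}\sum_{j\le n}\mathbf 1_{E_j}\to1$ in $L^2$, and $\sum_{j\le n}\mathbb P(E_j\setminus E_j')=o(\Sigma_n)$. So the nondecreasing sequence $\sum_{j\le n}\mathbf 1_{E_j'}$ tends to infinity in probability, hence almost surely. □

### 2.3. Proof of Theorem 2.1(ii)

Each train will act on its own small interval near $0$. Spikes are added to cancel its correlations.

*Parameters.* Put
$$m_j=m(e^j),\qquad d_j=\min(1,m_j^2j^{-2\gamma}),\qquad\omega_j=\Big(1+\sum_{1\le i\le j}d_i\Big)^{1/2}\le\sqrt{j+1}.$$
By (1), $\mathcal I_2=\infty$ gives $\sum d_j=\infty$. Hence $\omega_j\to\infty$, and $\sum d_j/\omega_j^2=\infty$ by the Abel–Dini theorem.

From now on we use only the indices $j\ge j_0$ with $m_j\ge(\ln j)^2$, where $j_0$ is large. The discarded $d_j$ are summable. Along the remaining indices, $e^{m_j}$ outgrows every power of $j$. Define
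$$T_j=e^{2j-m_j/2},\qquad N_j=\lceil e^{m_j/8}\rceil,\qquad A_j=\Big\lceil\omega_j\sqrt{T_j/d_j}\Big\rceil,$$
$$L_j=N_jA_j,\qquad B_j=j^{-\gamma-2}\sqrt{T_j},\qquad h_j=\frac{k_{T_j}}{5T_j}.$$

By (1), $e^{3j/2}\le T_j\le e^{2j}$, and $T_i\ge e^{3/2}T_j$ for $i>j$. The function $k_T/T$ varies regularly with index in $[-1,-\frac12]$, and $e^{-3/4}<1/2$. Also $L_j\le Cj^{\gamma+1}e^{j-m_j/8}$ and $B_jh_j\le Cj^{-2}$. For $j_0$ large, it follows that
$$h_i\le h_j/2\ \ (i>j),\qquad8L_j\le e^j,\qquad1\le B_j\le A_j,\qquad\sum_jB_jh_j\le\tfrac12.\tag{11}$$

*The process.* Drop the index $j$ for a moment, and let $(e_n)$ be the standard basis of $\mathbb R^L$. Let $\Lambda$ give mass $1/(2AL)$ to each *wave* $\pm v_s$, and mass $1/(B^2L)$ to each *spike* $B(e_n-P_Ae_n)$. The coordinates of a spike sum to zero. The measure $\Lambda$ is centered and invariant under reversal, and
$$\int ww^\top d\Lambda=\frac{P_A}L+\frac{\mathrm{Id}-P_A}L=\frac{\mathrm{Id}}L.$$
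Its mass $\rho_j=A_j^{-2}+B_j^{-2}$ satisfies
$$\rho_jL_j\le j^{2\gamma+4}e^{-j+m_j/2}\le e^{-j+3m_j/4}\le e^{-j/4}.\tag{12}$$
The associated train satisfies $-1\le W_j\le B_j$. By (7), its covariance function is $\zeta$.

Let $\chi$ be the tent function of height $1/2$ on $[1/2,1]$, so that $\int\chi=1/8$. Put
$$\varphi_j(y)=\omega_j^{-1/2}\big(\chi(y/h_j)-2h_j\chi(-2y)\big).$$
This function has zero integral. For $y>0$, at most one $\varphi_j(y)$ is nonzero, and it lies in $[0,1/2]$. For $y\le0$, we have $|\varphi_j(y)|\le h_j$. So (11) gives condition (a) of Lemma 3. Since $\omega_j\to\infty$, the map $y\mapsto(\varphi_j(y))_j$ is continuous into $\ell^2$, which gives (b). Condition (c) holds with $u_0=2$. Let $X\in\mathcal R$ be the resulting process.

For $u\ge1$, let $i$ be the first index in use with $e^i\ge u$. By (9), (11), (12) and (1),
$$\beta(u)\le40\,e^{-i+3m_i/4}\sum_{l\ge0}e^{-l/4}\le200\,e^{-m_i/4}a(e^i)\le a(u).$$

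*A large deviation.* Let $E_j$ be the following event: the $j$-th Poisson process has exactly one wave with time in $[-2L_j,2T_j]$, this time $t_0$ lies in $[T_j,3T_j/2]$, and the mark is $-v_s$ with $s$ central. These events are independent. Waves arrive at rate $c_0A_j^{-2}\le e/T_j$, so
$$\mathbb P(E_j)\ge cT_j/A_j^2\ge c\,d_j/\omega_j^2.$$
Thus $\sum\mathbb P(E_j)=\infty$.

Condition on a configuration of the waves of index $j$ that belongs to $E_j$. Write $\mathbb P'$ and $\mathbb E'$ for the conditional probability and expectation. All estimates below are uniform in the configuration. Let $n=\lceil t_0+sA_j\rceil\in[T_j,2T_j]$.

By (12), with $\mathbb P'$-probability tending to $1$, no spike of index $j$ has its time in $[-2L_j,0]\cup[t_0-2L_j,t_0+2L_j]$. In that case the wave is kept, and every spike contributes zero to $\int_0^nW_j$. By (10), for large $j$,
$$\int_0^nW_j\ge\frac{A_j}\pi\ln\frac{N_j}2-2\ge\frac{A_jm_j}{30}\ge\frac{\omega_jj^\gamma\sqrt{T_j}}{30}.\tag{13}$$

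Set
$$r=\frac{k_n}{2n(1+\omega_j^{1/4}\varepsilon_n)},\qquad I=I_{0,r},\qquad z_i=\int_I\varphi_i.$$
Regular variation gives $h_j\le r\le3h_j$ for large $j$. Hence $z_i\ge0$, $\sum_iz_i\le r$ and $z_j=\omega_j^{-1/2}h_j/8$. We have $\nu_n(I)-2rn=z_j\int_0^nW_j+R$, where
$$R=\sum_{i\ne j}z_i\int_0^nW_i+\big(\nu_n(I)-\mathbb E(\nu_n(I)\mid\mathcal W)\big).$$

The first term of $R$ has second moment at most $nr^2$. For the second, note that $\mathbb E'W_i(t)^2\le C$ for all $i$. When $i=j$, this follows by bounding $W_j(t)^2$ by $1$ plus the sum of $\psi_w(t-t')^2$ over all spikes, kept or not; that sum has mean at most $e\zeta(0)$. Thus $\mathbb E'(\int_Ip_t)^2\le Cr^2$, and (8) yields $\mathbb E'R^2\le CT_jh_j^2$.

By (13) and Chebyshev's inequality, with $\mathbb P'$-probability tending to $1$,
$$\nu_n(I)-2rn\ge\Big(\frac{\omega_j^{1/2}}{240}-1\Big)j^\gamma h_j\sqrt{T_j}.$$
On the other hand,
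$$k_n-2rn=2rn\,\omega_j^{1/4}\varepsilon_n\le C\omega_j^{1/4}j^\gamma h_j\sqrt{T_j}.$$
So $\nu_n(I)>k_n$ for large $j$, and (2) gives $f_n(0)>1+\omega_j^{1/4}\varepsilon_n$. By Lemma 5, this almost surely happens for infinitely many $j$. Since $f(0)=1$, the proof is complete. □

### 2.4. Proof of Theorem 2.2(ii)

Now all trains act on the whole of $J$, and their covariances cancel by telescoping.

*The process.* Start from a large integer $A_0$, and define
$$m_j=m(A_j),\qquad N_j=\lceil e^{m_j/8}\rceil,\qquad A_{j+1}=L_j=N_jA_j,\qquad\theta_j=(\ln A_j)^{-2}.$$
Since $N_j\ge2$, we may assume $\sum\theta_j\le1/2$. Dropping the index, let $\Lambda$ give mass $1/(2\theta^2AL)$ to each vector $\pm\theta(v_s-P_Lv_s)$. By Lemma 4,
$$\int ww^\top d\Lambda=\frac{P_A-P_L}{L}.$$
The mass is $\rho_j=(\theta_jA_j)^{-2}$. The assumptions on $m$ give, for $A_0$ large,
$$\rho_jL_j=\frac{(\ln A_j)^4N_j^2}{L_j}\le\frac{e^{m(L_j)/2}}{L_j}\le L_j^{-1/2}.\tag{14}$$
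The train $W_j$ is bounded by $2\theta_j$, and its sequence in (7) is
$$\kappa_j=K_{A_j}-K_{A_{j+1}},\qquad\text{where }K_A(i)=\frac{(A-|i|)^+}{A^2}\text{ and }\sum_iK_A(i)=1.$$

Thus $W=\sum_jW_j$ is bounded by $1$. Its covariance is given by (7) with $\kappa=K_{A_0}$, so it vanishes beyond lag $A_0+1$. Lemma 3 applies with $\varphi_j(y)=y$, that is, with $p_t(y)=1+yW(t)$. It gives a process $X\in\mathcal R$.

For $u\ge1$, let $i$ be the first index with $8L_i\ge u$. By (9), (14) and (1),
$$\beta(u)\le160\,e^{-m(L_i)/2}a(L_i).$$
Since $m$ is nondecreasing, $a(L_i)\le8a(8L_i)\le8a(u)$. Hence $\beta(u)\le a(u)$ when $A_0$ is large.

*A large deviation.* We have $\ln N_j\le m_j$, and $m\le2m_j$ on $[A_j,A_{j+1}]$ by (1). This interval therefore contributes at most $2m_j^2(\ln A_j)^{-2\gamma}$ to $\mathcal I_1$. Put
$$d_j=\min\big(1,m_j^2(\ln A_j)^{-2\gamma}\big),\qquad\omega_j=\Big(1+\sum_{i\le j}d_i\Big)^{1/2},\qquad T_j=\frac{d_j}{\omega_j^2\rho_j}.$$
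As before, $\omega_j\to\infty$ and $\sum d_j/\omega_j^2=\infty$. Moreover $\omega_j=O(\ln A_j)$, $T_j=A_j^{2-o(1)}$ and $L_j\le2A_j^{9/8}=o(T_j)$.

Fix $x$ with $0<|x|<1/2$. For large $j$, let $E_j$ be the following event: the $j$-th Poisson process has exactly one point with time in $[-2L_j,2T_j]$, this time $t_0$ lies in $[T_j,3T_j/2]$, and the mark is $-\operatorname{sign}(x)\,\theta_j(v_s-P_{L_j}v_s)$ with $s$ central. These events are independent, and $\mathbb P(E_j)\ge c\,d_j/\omega_j^2$.

Condition on a configuration of this Poisson process in $E_j$, and let $n=\lceil t_0+sA_j\rceil\in[T_j,2T_j]$. By (10),
$$x\int_0^nW_j\ge|x|\theta_j\Big(\frac{A_j}\pi\ln\frac{N_j}2-A_j-4\Big)\ge\frac{|x|}{30}\,\omega_j(\ln A_j)^\gamma\sqrt{T_j}.\tag{15}$$

Put $U=\nu_n-\mathbb E(\nu_n\mid\mathcal W)$. For $0<r\le\frac12-|x|$,
$$\frac{\nu_n(I_{x,r})}{2r}-n=x\int_0^nW_j+x\int_0^n(W-W_j)+\frac{U(I_{x,r})}{2r}.\tag{16}$$
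The sequence $K_{A_0}-\kappa_j$ has $\ell^1$ norm at most $3$, so the middle term has conditional second moment at most $3n$. Since $p_t\le3/2$, inequality (8) lets us apply Lemma 1 to $U$, given $\mathcal W$, with $V=Cn$. Summing over dyadic values of $h$, we get
$$\mathbb E\Big[\sup_{1/(4n)\le r\le1/2}\frac{U(I_{x,r})^2}{r^2}\ \Big|\ \mathcal W\Big]\le Cn\ln n .$$
Because $\gamma>1/2$, both second moments are $o((\ln A_j)^{2\gamma}T_j)$. Also $n\varepsilon_n\asymp(\ln A_j)^\gamma\sqrt{T_j}$. By (15) and (16), with conditional probability tending to $1$,
$$\nu_n(I_{x,r})>2rn\,(1+\omega_j^{1/2}\varepsilon_n)\quad\text{for all }r\in\Big[\frac1{4n},\,\frac12-|x|\Big].$$

For large $j$ and every $k\in[1,(1-2|x|)n]$, the radius $r=k/\big(2n(1+\omega_j^{1/2}\varepsilon_n)\big)$ lies in this range. By (2), $f_{n,k}(x)>1+\omega_j^{1/2}\varepsilon_n$ for all these $k$ at once. Lemma 5 completes the proof. □
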